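\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fourier phase retrieval above oversampling ratio two:\\ uniqueness and polynomial-time recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a complex image in dimension $d\ge2$, supported in a known box or strictly convex body, from the modulus of its discrete Fourier transform. The classical uniqueness theorems sample the intensity at its Nyquist rate, which for a box costs at least four measurements per pixel. Miao, Sayre and Chapman proposed in 1998 that any ratio $\alpha>2$ should be enough. We prove this for the above supports: on every sufficiently large detector, almost every image is determined up to the trivial ambiguities. This fails for $\alpha<2$.

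We then reach every ratio $\alpha>2$ with a \emph{polynomial-time} algorithm. It uses one diffraction pattern, taken through a random phase mask with an arbitrarily small fraction of opaque pixels. It recovers any fixed image with bounded fourth moment and no dark region to any prescribed accuracy, under adversarial noise whose level is small but independent of the image size. The sensing matrix is column-unitary, and our range contains the interval $2<\alpha<2.265$ in which accurate recovery is conjectured to be hard for Haar column-unitary matrices. Both results come from one rigidity property of band-limited fields. Our constants are not explicit.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting of the problem and related works}

Phase retrieval asks for a signal $X\in\CC^n$ given $m$ possibly noisy measurements $|\Phi X|$. We work in the regime $n,m\to\infty$ with $m/n\to\alpha$, and with the sensing matrix of diffraction experiments, the zero-padded discrete Fourier transform.

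\begin{hypothesis}[Support]\label{hyp:support}
The dimension is $d\ge2$. The compact set $\Omega\subset(-\frac12,\frac12)^d$ contains the origin in its interior, and is either a box with sides parallel to the axes or a strictly convex body. If $\Omega$ has a centre of symmetry, this centre is the origin.
\end{hypothesis}

The pixels are the points of $\Omega_N\equiv\Omega\cap N^{-1}\ZZ^d$ and the detector is $\ZZ_N^d$. Thus $n=|\Omega_N|$, $m=N^d$, and the \emph{oversampling ratio} is $\alpha=1/|\Omega|$. The transform is the isometry
\[
(Fx)_\mu\equiv\frac1{\sqrt m}\sum_{k\in\Omega_N}x_k\,e_k(\mu),\qquad e_k(\mu)\equiv e^{2\pi i k\cdot\mu},\qquad \mu\in\ZZ_N^d .
\]
There are $2n$ real unknowns and $m$ real equations, so exact recovery needs $\alpha\ge2$. We ask whether this count is the only obstruction, first for uniqueness and then for efficient algorithms.

For random matrices there is a detailed picture. Maillard, Krzakala, Lu and Zdeborov\'a \cite{MKLZ} constructed a spectral method that they conjectured to be optimal for all right-unitarily invariant matrices, with a weak-recovery threshold determined by the channel and the spectrum of $\Phi^\dagger\Phi$. For noiseless complex measurements and a column-unitary $\Phi$, this threshold is $\alpha=2$. It is the information-theoretic one for Haar matrices \cite{DMM}, and the spectral threshold has been established for real bi-orthogonally invariant matrices \cite{ZJVM}. Accurate recovery appears to be harder. Message passing is predicted to reach it only for $\alpha>2.265$ with Haar column-unitary matrices, and for $\alpha>2.027$ with Gaussian ones, and these values are conjectured to be the limits of polynomial-time algorithms in those models \cite{MLKZ}.

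These analyses do not apply to $F$, whose neighbouring rows are strongly correlated. Its uniqueness theory \cite{Hayes} first reconstructs the intensity as a trigonometric polynomial, and then factorizes it. For a box this needs $\alpha\ge2^d$, which slicing reduces to about $4$ in dimension three \cite{Millane}. Miao, Sayre and Chapman \cite{MSC} argued from the count above, and from simulations, that $\alpha>2$ is the right condition. Their criterion is a standard design rule in coherent diffraction imaging; see \cite{EM,BE} for its crystallographic versions. To our knowledge it has not been proved. Below the Nyquist rate the autocorrelation is aliased, and there is no polynomial to factorize. Even at the Nyquist rate, the problem can be severely ill-conditioned \cite{BEGM}.

Random masks improve the situation. With one mask, uniqueness and local convergence are known at the Nyquist rate \cite{Fannjiang,CF}. Global guarantees for convex programming use a number of masks that grows with $n$ \cite{CLS,GKK,HL}. We know of no polynomial-time guarantee for Fourier measurements at a ratio close to two.

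\subsection{Main results}

Our first result concerns the classical problem, with no mask.

\begin{theorem}[Uniqueness]\label{thm:unique}
Assume Hypothesis~\ref{hyp:support} and $\alpha>2$. For all sufficiently large $N$, Lebesgue-almost every $x\in\CC^{\Omega_N}$ has the following property. If $x'\in\CC^{\Omega_N}$ and $|Fx'|=|Fx|$, then for some $\theta\in\RR$ either $x'=e^{i\theta}x$, or $\Omega=-\Omega$ and $x'_k=e^{i\theta}\overline{x_{-k}}$ for all $k$.

If $\alpha<2$ and $N$ is large, almost every $x$ lies on a manifold of solutions of dimension at least $2n-m$.
\end{theorem}

The second result is algorithmic. It holds for deterministic images in the following class.

\begin{hypothesis}[Image]\label{hyp:image}
We have $\frac1m\sum_k|X_k|^4\le1$, and the average of $|X_k|^2$ over the pixels of any cube $Q\subset\Omega$ of side $N^{-1/2}$ is at least $\gamma>0$.
\end{hypothesis}

This includes all images with $\sqrt\gamma\le|X_k|\le1$ and, with high probability for $\alpha>2$ and $\gamma<1$, standard complex Gaussian images. The image is multiplied by a known \emph{mask} $D=\mathrm{Diag}(D_k)$ with i.i.d.\ entries. Each $D_k$ is zero with probability $\rho$ (the pixel is \emph{opaque}), and is otherwise uniform on the unit circle.

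\begin{theorem}[Polynomial-time recovery]\label{thm:algo}
Assume Hypothesis~\ref{hyp:support} and $\alpha>2$, and let $\gamma,\eps>0$. For every sufficiently small $\rho>0$ there are $\sigma>0$, $N_0$ and an algorithm $(Y,D)\mapsto\hat X$ with the following property. Let $N\ge N_0$, let $X$ satisfy Hypothesis~\ref{hyp:image}, and let $Y$ be any random vector, possibly depending on $X$ and $D$, with
\[
\EE\big\|Y-|FDX|\big\|^2\le\sigma^2m .
\]
Then $\EE\min_\theta\|\hat X-e^{i\theta}X\|^2\le\eps m$. The algorithm uses at most $Cm^{c}$ arithmetic operations, where $c$ is absolute and $C$ depends only on $(\Omega,\gamma,\eps,\rho)$.
\end{theorem}

We point out three features of this statement.
\begin{itemize}
\item On the open pixels, $FD$ is column-unitary, with a ratio as close to $\alpha$ as we wish. So, for recovery to any fixed accuracy, \emph{the hard phase predicted for Haar matrices is absent for a physical design with the same spectrum}. The noise condition covers Poisson counts with a large constant number of photons per pixel.
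\item At this level of noise, the opaque pixels cannot be removed. Let $\rho=0$ and let $X$ be Gaussian. Translating $DX$ by one pixel and resampling the boundary layer preserves the joint law of the image and the mask. It produces a nearly orthogonal image, and changes the data by $o(\sqrt m)$.
\item The algorithm performs an exhaustive search on windows of bounded size, solves one semidefinite program, and takes a principal eigenvector. The window size and $\sigma$ come from a compactness argument, so we make no claim of practicality. Our converse below $\alpha=2$ concerns exact recovery only.
\end{itemize}

Behind both theorems is a rigidity property of band-limited fields, whose infinite-volume form is the following. We let $\mathrm O(2)$ act on $\CC$ by $z\mapsto e^{i\theta}z$ and $z\mapsto e^{i\theta}\bar z$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume Hypothesis~\ref{hyp:support} and $\alpha>2$. Let $z$ be a centred, circular, stationary Gaussian field on $\ZZ^d$, with a spectral density that vanishes outside $\Omega$ and is bounded below on $\Omega$. Let $z'$ be jointly stationary with $z$, with spectral measure carried by $\Omega$, and such that $|z'_\mu|=|z_\mu|$ for all $\mu$. Then almost surely $z'=gz$ for some $g\in\mathrm O(2)$.
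\end{theorem}

Section~\ref{sec:rigid} proves Theorem~\ref{thm:rigid} without any factorization. Two solutions must have the same tangent space, which gives linear relations between $z$, $\bar z$ and $z'$ with band-limited coefficients. Submodularity then lets us shrink the band of these coefficients, by many small steps, until the coefficients are constant. The cost of a step is negligible precisely because $d\ge2$. In Section~\ref{sec:recovery} we prove Theorems~\ref{thm:unique} and~\ref{thm:algo}.

Several ingredients come from elsewhere. The comparison of tangent spaces is Connelly's argument for generic global rigidity \cite{Connelly}, and our infinite-volume version of it uses information dimension \cite{WV}. Local exhaustive search on amenable graphs appears in \cite{EAM}. Calibrating phases from a region known to be dark is the principle of multichannel autofocus \cite{MDM}, and the use of Grothendieck's inequality for robustness follows \cite{GV}.

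\medskip\noindent\textbf{Notations -} We write $\TT^d=\RR^d/\ZZ^d$, and $|S|$ for the Lebesgue measure of $S\subset\TT^d$. All subsets of $\TT^d$ below are Jordan measurable. We set $\Omega_\eps\equiv(1+\eps)\Omega$. Products, moduli and conjugates of fields are taken site by site. The letter $C$ denotes constants that may change from line to line.

\section{Maximal rank, erosion and rigidity}\label{sec:rigid}

In this section Hypothesis~\ref{hyp:support} holds, $|\Omega|<\frac12$, and $z$ is as in Theorem~\ref{thm:rigid}.

\subsection{Dimension per site}

Let $V_S\subset\ell^2(\ZZ^d)$ be the space of sequences with Fourier transform supported in $S$, and let $P_S$ be the projection onto it. Translation-covariant random operators on $\ell^2(\ZZ^d)$ form a finite von Neumann algebra, with trace $\tau(A)=\EE\langle\delta_0,A\delta_0\rangle$. Multiplication by a stationary field $f$ is affiliated with this algebra. We write $fV_S$ for the closed range of $fP_S$, and sums of subspaces are closed sums. The dimension of a covariant subspace is the trace of its projection, so that $\dim V_S=|S|$. We use four facts.
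\begin{enumerate}
\item[(D1)] Rank--nullity holds, and $\dim(E+E')+\dim(E\cap E')=\dim E+\dim E'$.
\item[(D2)] Conjugation by $e_k$ preserves dimensions, fixes multiplication operators, and maps $P_S$ to $P_{S+k}$.
\item[(D3)] Let $A$ be a matrix of polynomials in stationary fields $f$ and projections $P_S$. Build $A_j$ in the same way from fields $f^{(j)}$ that are either stationary or defined on tori of growing side. Suppose that the law of $f^{(j)}$ around a uniformly chosen site converges to that of $f$. Then the mean spectral measure of $A_j^\dagger A_j$ converges weakly to that of $A^\dagger A$. In particular, ranks per site satisfy $\rank A\le\liminf\rank A_j$.
\item[(D4)] For matrices $A_0,A_1,A_2$ of affiliated operators, $\rank(A_0+sA_1+s^2A_2)\ge\rank A_0$ for all but countably many $s\in\CC$.
\end{enumerate}
The first is standard \cite[Chapters 6 and 8]{Luck} and the second is immediate. The last two are proved in Appendix~\ref{app:dim}.

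\subsection{Maximal rank beyond the support}

Define the defect
\[
\psi(S,S')\equiv|S|+|S'|-\dim(zV_S+\bar zV_{S'}).
\]
It is the dimension of the kernel of $(v,v')\mapsto zv+\bar zv'$ on $V_S\times V_{S'}$. It is therefore increasing in $S$ and $S'$, and it is invariant under their simultaneous translation.

\begin{proposition}\label{prop:rank}
As $\eps\downarrow0$, we have $\psi(-\Omega_\eps,\Omega_\eps)=o(\eps)$.
\end{proposition}

This is false in dimension one, where the pairs $(\bar zh,-zh)$, with $h$ of small bandwidth, give a defect of order $\eps$.

For a closed subgroup $H\subset\TT^d$, let $\nu^H_S(k)$ be the Haar probability of $\{h\in H:k+h\in S\}$. The following geometric lemma is proved in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
There are a subtorus $H$ of positive dimension and a point $k_0$ such that, with $\nu_\eps\equiv\nu^H_{\Omega_\eps}$ and $\eps\ge0$ small:
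\begin{enumerate}
\item[(a)] $0<\nu_0(k_0)<\frac12$;
\item[(b)] $\Delta(k)\equiv2\nu_0(k_0)-\nu_0(k_0+k)-\nu_0(k_0-k)$ is positive for almost every $k$;
\item[(c)] the functions $(\nu_\eps-\nu_0)/\eps$ are uniformly integrable as $\eps\downarrow0$;
\item[(d)] every coset of $H$ meets $\partial\Omega_\eps$ in a Haar-null set.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $G\subset H$ be a subgroup of prime order $p$. Let $\Gamma$ be the set of points of $k_0+G$ in the interior of $\Omega$, and let $r$ be its cardinality. We assume $r\ge1$ and $2r-2\le p$. With i.i.d.\ standard complex Gaussian coefficients, set
\[
f=\sum_{k\in\Gamma}\xi_ke_k,\qquad g=\sum_{k\in\Gamma}\xi'_ke_{-k}.
\]

\emph{Step 1: specialization.} We claim that for all $S,S'$,
\begin{equation}\label{eq:special}
\dim(zV_S+\bar zV_{S'})\ge\dim(fV_S+gV_{S'}).
\end{equation}
Let $f_\eta,g_\eta$ be the independent circular Gaussian fields obtained by spreading each spectral atom of $f,g$ uniformly over a ball of small radius $\eta$. The spectra of $f_\eta$ and $\bar g_\eta$ lie in $\Omega$, where the density of $z$ is bounded below. So for some $\lambda>0$ there is an independent circular Gaussian field $h$ such that, for every $|s|=1$, the field $z_s=\lambda(\bar sf_\eta+s\bar g_\eta)+h$ has the law of $z$. Moreover,
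\[
sz_s=\lambda f_\eta+sh+s^2\lambda\bar g_\eta,\qquad s\bar z_s=\lambda g_\eta+s\bar h+s^2\lambda\bar f_\eta .
\]
Apply (D4) to $[\,sz_sP_S,\ s\bar z_sP_{S'}]$. The unit circle is uncountable, so we obtain \eqref{eq:special} with $(f_\eta,g_\eta)$ in place of $(f,g)$. Letting $\eta\to0$ and using (D3) proves the claim.

\emph{Step 2: a finite problem.} Let $U,U'$ be spaces of functions on $\ZZ_p$ spanned by $s$ and $s'$ characters. Let $f$ and $g$ be generic elements of two spaces that are each spanned by $r$ characters. We claim that
\begin{equation}\label{eq:finite}
\dim(fU+gU')\ge\min(s+s',\,2r-2).
\end{equation}
By Chebotarev's theorem, every minor of the Fourier matrix of $\ZZ_p$ is nonzero \cite{Tao}. So a space spanned by $j$ characters restricts isomorphically onto any $j$ points.

Choose disjoint sets $E_1,E_2$ of $r-1$ points each. There are $f_0$ vanishing exactly on $E_1$ and $g_0$ vanishing exactly on $E_2$. At $(f_0,g_0)$, the map $(f,g)\mapsto((f/g)|_{E_1},(g/f)|_{E_2})$ has the surjective differential $((\dot f/g_0)|_{E_1},(\dot g/f_0)|_{E_2})$. Hence the ratio $f/g$ takes generic values on $E=E_1\cup E_2$.

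For generic $a,b\in\CC^E$, the dimension of $aU|_E+bU'|_E$ depends only on $a/b$. It is at least its value when $a$ and $b$ are the indicators of disjoint sets of at most $s$ and $s'$ points. The best such choice gives $\min(s+s',|E|)$, which proves \eqref{eq:finite}.

\emph{Step 3: decomposition over cosets.} The map $(v,v')\mapsto fv+gv'$ on $V_{-\Omega_\eps}\times V_{\Omega_\eps}$ decomposes over the cosets of $G$. The output frequencies in $k+G$ come from the frequencies of $v$ in $k-k_0+G$ and those of $v'$ in $k+k_0+G$. This fibre is the problem of Step 2, with
\[
s=p\,\nu^G_{\Omega_\eps}(k_0-k),\qquad s'=p\,\nu^G_{\Omega_\eps}(k_0+k).
\]
Only finitely many different fibres occur, so almost surely all of them have generic rank. The rank per site is the integral over $k\in\TT^d$ of the rank of the fibre divided by $p$. With \eqref{eq:special} and \eqref{eq:finite}, this gives
\[
\psi(-\Omega_\eps,\Omega_\eps)\le\int_{\TT^d}\Big(\nu^G_{\Omega_\eps}(k_0+k)+\nu^G_{\Omega_\eps}(k_0-k)-\frac{2r-2}{p}\Big)_+dk .
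\]

Now let $G$ equidistribute in $H\simeq\TT^j$ as $p\to\infty$. One may take the group generated by $(1,b,\dots,b^{j-1})/p$ with $b=\lfloor p^{1/(j+1)}\rfloor$. By (d), $\nu^G_{\Omega_\eps}\to\nu_\eps$ pointwise and $r/p\to\nu_0(k_0)$. By (a), our assumptions on $r$ hold for large $p$. Therefore
\[
\frac{\psi(-\Omega_\eps,\Omega_\eps)}{\eps}\le\int_{\TT^d}\Big(\frac{(\nu_\eps-\nu_0)(k_0+k)+(\nu_\eps-\nu_0)(k_0-k)}{\eps}-\frac{\Delta(k)}{\eps}\Big)_+dk .
\]
The right-hand side tends to zero by (b) and (c).
\end{proof}

\subsection{Erosion of the band}

Given a third field $u$, we consider
\begin{equation}\label{eq:chi}
\chi(S,S')\equiv\dim(zV_S+uV_S+\bar zV_{S'})-|S|-|S'| .
\end{equation}
Unions, intersections and translations of pairs $\mathbf S=(S,S')$ are taken componentwise. The function $\chi$ is translation invariant by (D2), it is Lipschitz for the measure of symmetric differences, and $\chi\ge-\psi$. By (D1) it is also submodular:
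\[
\chi(\mathbf S\cap\mathbf T)+\chi(\mathbf S\cup\mathbf T)\le\chi(\mathbf S)+\chi(\mathbf T).
\]

\begin{lemma}\label{lem:erosion}
Let $\chi$ be any function with these four properties such that $\chi(-\Omega,\Omega)\le0$. Then, for all small $\delta>0$,
\[
\chi(-\delta\Omega,S'_\delta)\le0,\qquad\text{where } S'_\delta=\delta\Omega\text{ if }\Omega=-\Omega,\text{ and }S'_\delta=\emptyset\text{ otherwise.}
\]
\end{lemma}

\begin{proof}
Let $\mathbf S_k=(k-\Omega,k+\Omega)$, so that $\chi(\mathbf S_k)\le0$. Choose $c>0$ such that the $c\eps$-neighbourhood of $\Omega$ lies in $\Omega_\eps$. Suppose that $\mathbf T\subset\mathbf S_k$ and $|k'-k|\le c\eps$. Then $\mathbf T\cup\mathbf S_{k'}\subset(k-\Omega_\eps,k+\Omega_\eps)$, and so
\begin{equation}\label{eq:step}
\chi(\mathbf T\cap\mathbf S_{k'})\le\chi(\mathbf T)+\chi(\mathbf S_{k'})-\chi(\mathbf T\cup\mathbf S_{k'})\le\chi(\mathbf T)+\psi(-\Omega_\eps,\Omega_\eps).
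\end{equation}
For small $\eps$ the set $\Omega_\eps$ embeds in $\TT^d$, so this intersection can be computed in $\RR^d$.

Fix a polygonal path in $(1-\delta)\Omega$, and follow it in $O(1/\eps)$ steps of length at most $c\eps$. By \eqref{eq:step} and Proposition~\ref{prop:rank}, the intersection of the pairs $\mathbf S_k$ visited has $\chi\le o(1)$ as $\eps\to0$. Take paths that become dense in $(1-\delta)\Omega$, with $\eps$ decreasing fast enough. The intersections converge in measure to $\bigcap_{k\in(1-\delta)\Omega}\mathbf S_k$, which therefore has $\chi\le0$.

By convexity, the first component of this pair is $-\delta\Omega$. The second is $\{y:y-(1-\delta)\Omega\subset\Omega\}$, which equals $\delta\Omega$ when $\Omega=-\Omega$. If it is nonempty for arbitrarily small $\delta$, then $y-\Omega\subset\Omega$ for some $y$. Comparing volumes shows that $\Omega$ then has a centre of symmetry.
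\end{proof}

\subsection{Two solutions have the same tangent space}

\begin{proposition}\label{prop:tangent}
For $(z,z')$ as in Theorem~\ref{thm:rigid},
\[
t\equiv\dim\big(zV_{-\Omega}+\bar zV_\Omega+z'V_{-\Omega}+\bar z'V_\Omega\big)\le2|\Omega| .
\]
\end{proposition}

\begin{proof}
View $v=(z,z')$ as a field with values in $\RR^4$, and consider the linearized constraints
\[
\mathcal L_v(e,e')\equiv\big((1-P_\Omega)e,\ (1-P_\Omega)e',\ \Re(\bar ze-\bar z'e')\big).
\]
After complexification, rank--nullity shows that the kernel of $\mathcal L_v$ has real dimension $\kappa=4|\Omega|-t$. We prove that $\kappa\ge2|\Omega|$.

Restrict $v$ to a cube of side $N$, identified with $\ZZ_N^d$. There we replace $P_\Omega$ by the projection $P$ onto the characters with frequency within $N^{-1/2}$ of $\Omega$. The tails of the Fej\'er kernel give
\begin{equation}\label{eq:fejer}
\EE\|(1-P)z\|^2+\EE\|(1-P)z'\|^2=O(mN^{-1/2}).
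\end{equation}
Let $[v]_\delta$ be the coordinatewise rounding of $v$ to $\delta\ZZ$. Let $\mathsf h(\delta)=\limsup_N\mathsf H([v]_\delta)/m$, where $\mathsf H$ is Shannon entropy. This is finite because $v$ has finite second moments.

\emph{Lower bound.} Let $\xi$ be complex white noise and let $K$ be the covariance of $z$ on the cube. Given $[z]_\delta$, the vector $z$ is known within $O(\delta)$ per site, so $I(z;z+\delta\xi\mid[z]_\delta)\le Cm$. Hence $\mathsf H([z]_\delta)\ge\log\det(1+K/\delta^2)-Cm$. Szeg\H o's theorem then yields
\begin{equation}\label{eq:hlow}
\mathsf h(\delta)\ge2|\Omega|\log(1/\delta)-C .
\end{equation}

\emph{Upper bound.} Fix $\eps>0$. Let $\mathcal L=\mathcal L_{[v]_\delta}$, and let $\Pi$ be the spectral projection of $\mathcal L^\top\mathcal L$ on $[0,\eta^2]$. We have $\|\mathcal L-\mathcal L_v\|\le C\delta$. By (D3) and Weyl's inequalities, we can choose $\eta\in(0,1)$ such that $\EE\rank\Pi\le(\kappa+\eps)m$ for all small $\delta$ and all large $N$.

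Let $w=v-[v]_\delta$, whose coordinates are at most $\delta$. Expand the identity $|z|^2=|z'|^2$ around $[v]_\delta$ and use \eqref{eq:fejer}. For large $N$, this shows that $\mathcal Lw$ equals a function of $[v]_\delta$ up to an error of mean squared norm $C\delta^4m$. Given $[v]_\delta$, we thus know $(1-\Pi)w$ up to a mean squared error $C\delta^4m/\eta^2$, while $\|\Pi w\|^2\le C\delta^2m$.

Add to $[v]_{\delta^2}$ an independent uniform point of a cell of side $\delta^2$. Bound the conditional differential entropy of the result by its cross-entropy with a Gaussian density, of variance $\delta^2$ on the range of $\Pi$ and $\delta^4/\eta^2$ on the orthogonal complement. Subtracting $4m\log\delta^2$, we get
\[
\mathsf H\big([v]_{\delta^2}\,\big|\,[v]_\delta\big)\le\EE[\rank\Pi]\log(1/\delta)+4m\log(1/\eta)+Cm .
\]
Hence $\mathsf h(\delta^2)\le\mathsf h(\delta)+(\kappa+\eps)\log(1/\delta)+C_\eps$. Summing along $\delta_j=2^{-2^j}$ gives $\limsup_j\mathsf h(\delta_j)/\log(1/\delta_j)\le\kappa+\eps$. Together with \eqref{eq:hlow}, this proves $\kappa\ge2|\Omega|$.
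\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The field $z$ is ergodic, since it has a spectral density. Almost every ergodic component of $(z,z')$ therefore satisfies the same assumptions, and we may suppose that the pair is ergodic.

Define $\chi$ by \eqref{eq:chi} with $u=z'$. Proposition~\ref{prop:tangent} gives $\chi(-\Omega,\Omega)\le0$. Let $S=-\delta\Omega$ and $(f_1,f_2,f_3)=(z,\bar z,z')$. Lemma~\ref{lem:erosion} implies
\begin{equation}\label{eq:small}
\dim(f_1V_S+f_2V_S+f_3V_S)\le2|S| ,
\end{equation}
because in the non-symmetric case adding $\bar zV_S$ costs at most $|S|$.

Let $G_{ij}=\EE[\bar f_if_j]$ be the covariance at one site. The Gram operator of $[f_1P_S,f_2P_S,f_3P_S]$ has entries $G_{ij}P_S+\mathcal E_{ij}$, where $\mathcal E_{ij}=P_S(\bar f_if_j-G_{ij})P_S$. Let $\mu_{ij}$ be the spectral measure of $\bar f_if_j-G_{ij}$. It is finite because all fourth moments are finite, and it has no atom at $0$ by ergodicity. So, as $\delta\to0$,
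\[
\tau(\mathcal E_{ij}^\dagger\mathcal E_{ij})=\int|S\cap(S+k)|\,\mu_{ij}(dk)=o(|S|).
\]
If $G$ were invertible, the kernel of the Gram operator in $V_S^3$ would have dimension $o(|S|)$, contradicting \eqref{eq:small}. Hence $G$ is singular. Its block corresponding to $(z,\bar z)$ is a positive multiple of the identity, so $z'=cz+c'\bar z$ for constants $c,c'$. Finally, $|z'|=|z|$ and the phase of $z_0$ is uniform. This forces $cc'=0$ and $|c|^2+|c'|^2=1$.
\end{proof}

\section{Exact recovery, algorithm and perspectives}\label{sec:recovery}

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $\mathcal I(x)=|Fx|^2$, a polynomial map from $\RR^{2n}$ to $\RR^m$. Its differential has locally constant rank almost everywhere, and the statement for $\alpha<2$ follows from the constant rank theorem.

Let $\alpha>2$, and suppose that the statement fails for infinitely many $N$. For each such $N$ we choose an image $x$ that has a nontrivial partner $x'$. We may take $x$ outside any given null set, and we specify these sets along the way. Put $z=Fx$ and $u=Fx'$. Here $V_S$ denotes the span of the characters of $\ZZ_N^d$ with frequency in $S$.

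\emph{Step 1: a linear relation of low degree.} The Zariski closure of the image of $\mathcal I$ is irreducible, of dimension at most $2n$. For almost every $x$ it is smooth at $\mathcal I(x)$. Its tangent space there contains the ranges of both $d\mathcal I(x)$ and $d\mathcal I(x')$. Complexifying, we get
\[
\dim\big(zV_{-\Omega}+\bar zV_\Omega+uV_{-\Omega}\big)\le2n .
\]
Define $\chi$ as in \eqref{eq:chi}, taking for $\dim$ the limit of the ordinary dimension divided by $m$ along a fixed free ultrafilter on our values of $N$. This function is submodular and Lipschitz, and $\chi(-\Omega,\Omega)\le0$. It is translation invariant, since rounding a translation to $N^{-1}\ZZ^d$ changes $o(m)$ frequencies.

For almost every $x$, each of the finitely many spaces $zV_S+\bar zV_{S'}$ has its generic dimension, which is also its dimension for a standard Gaussian image. By (D3), $\chi\ge-\psi$, where $\psi$ is the defect of the Gaussian field with spectral density $1_\Omega$. So Lemma~\ref{lem:erosion} applies.

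Fix a small $\delta<\frac12$. For arbitrarily large $N$, the dimension of $zV_{-\delta\Omega}+uV_{-\delta\Omega}+\bar zV_{S'_\delta}$ is then smaller than the number of its generators. We obtain $p,r\in V_{-\delta\Omega}$ and $q\in V_{S'_\delta}$, not all zero, such that
\begin{equation}\label{eq:syzygy}
zp+ur+\bar zq=0 .
\end{equation}
For small $\delta$, all the frequencies in these products lie in $(-\frac12,\frac12)^d$. There is thus no aliasing, and \eqref{eq:syzygy} is an identity between Laurent polynomials in $d$ variables. We write $w$ for the Laurent polynomial that represents $\bar z$.

\emph{Step 2: solving the relation.} For large $N$, the monomials with exponents in $N\Omega_N$ embed $(\CC^*)^d$ in $\mathbb P^{n-1}$. Since $d\ge2$, Bertini's theorem shows that $z$ is irreducible for almost every $x$. Its Newton polytope is the convex hull of $N\Omega_N$. So $z$ divides none of $p,q,r$ unless that polynomial is zero.

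If $\Omega$ is not symmetric, then $q=0$ and $zp=-ur$ with $r\ne0$. Hence $z$ divides $u$, and comparing Newton polytopes gives $u=cz$.

Suppose now that $\Omega=-\Omega$. For almost every $x$, the pair $(z,w)$ avoids any given proper algebraic subset of $V_\Omega\times V_\Omega$. In particular $z$ does not divide $w$, so $r\ne0$. Choose generic $h_3,\dots,h_d\in V_\Omega$; there are none if $d=2$. By Bertini's theorem, the equations $z=h_3=\dots=h_d=0$ define an irreducible curve $\mathcal C$ that spans a $\mathbb P^{n-d}$, and $r$ does not vanish identically on it. We use three classical results.
\begin{itemize}
\item By Kushnirenko's theorem \cite{Bernstein}, $w$ has $d!\,\mathrm{vol}(\mathrm{conv}(N\Omega_N))=(d!+o(1))n$ zeros on $\mathcal C$ in $(\CC^*)^d$.
\item By Bernstein's mixed-volume bound \cite{Bernstein}, $r$ has at most $\delta\,d!\,N^d|\Omega|=(\delta\,d!+o(1))n$ zeros on $\mathcal C$ in $(\CC^*)^d$.
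\item By the general position theorem \cite[Chapter III]{ACGH}, a generic hyperplane section of $\mathcal C$ is in linearly general position. So an element of $V_\Omega$ outside the span of $z,w,h_3,\dots,h_d$ vanishes at fewer than $n$ of the zeros of $w$ on $\mathcal C$.
\end{itemize}
By \eqref{eq:syzygy}, $ur$ vanishes at all the zeros of $w$ on $\mathcal C$. Hence $u$ vanishes at $((1-\delta)d!-o(1))n>n$ of them, and $u$ lies in the span of $z,w,h_3,\dots,h_d$. The $h_i$ were chosen generically after $u$, so $u=cz+c'\bar z$.

In both cases $|cz+c'\bar z|=|z|$ on the detector. For almost every $x$, the ratio $\bar z/z$ takes at least three values. So $cc'=0$ and $|c|^2+|c'|^2=1$. The partner $x'$ is then trivial, a contradiction.\qed

\subsection{First step of the algorithm: local search}

From now on $x=DX$, $z=Fx$ and $\rho\le\frac12$. The field $z$ is stationary, its spectral measure is carried by $\Omega$, and $\EE|z_\mu|^4\le C$ by Hypothesis~\ref{hyp:image}.

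Fix a window size $\ell$. Consider the span of the characters of $\ZZ_\ell^d$ with frequency within $\ell^{-1/2}$ of $\Omega$, equipped with the root-mean-square norm. Let $\mathcal N_\ell$ be a finite $\ell^{-1}$-net of its ball of radius $\ell$. Tile the detector with $\lfloor N/\ell\rfloor^d$ windows of side $\ell$. On each window $W$, let $u|_W$ be an element of $\mathcal N_\ell$ that minimizes $\||u|-Y\|_W$. Set $u=0$ on the remaining sites. For fixed $\ell$, this takes $O(m)$ operations.

For a second size $L$, partition the detector into at most $(N/L+1)^d$ \emph{blocks}, each a product of intervals of length at most $L$.

\begin{proposition}\label{prop:local}
For every $L$ and $\eta>0$ there are $\ell$, $\sigma>0$ and $N_0$ such that, for all $N\ge N_0$ and all $X,Y$ as in Theorem~\ref{thm:algo},
\[
\EE\sum_{\text{blocks }B}\ \min_{g\in\mathrm O(2)}\|u-gz\|_B^2\le\eta m .
\]
\end{proposition}

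\begin{proof}
Otherwise there is a sequence of counterexamples with $\ell\to\infty$, $\sigma\to0$ and $N/\ell\to\infty$. Let $u^\circ|_W$ be the element of $\mathcal N_\ell$ closest to $z|_W$. As in \eqref{eq:fejer}, and using the fourth moment to control the radius, $\EE\|u^\circ-z\|_W^2=o(\ell^d)$. By minimality,
\[
\big\||u|-|z|\big\|_W\le2\big\|Y-|z|\big\|_W+\|u^\circ-z\|_W .
\]
Hence $\EE\||u|-|z|\|^2=o(m)$. In particular, $|u|^2$ at a uniformly random site is uniformly integrable.

Along a subsequence, the pair $(z,u)$ seen from a uniformly random site converges in law to a stationary pair $(z_\infty,u_\infty)$ with $|u_\infty|=|z_\infty|$. By Lyapunov's central limit theorem, $z_\infty$ is circular Gaussian. Its spectral measure is a weak limit of $\frac{1-\rho}m\sum_k|X_k|^2\delta_k$. By Hypothesis~\ref{hyp:image}, this limit has a density in $L^2$, which is at least $\gamma/2$ on $\Omega$ and zero elsewhere.

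Let $\mu_\infty$ be the spectral measure of $u_\infty$, and let $\phi$ be a trigonometric polynomial. Apply Parseval's identity on each window, and note that the random site is far from the boundary of its window with high probability. This gives $\int|\phi|^2d\mu_\infty\le C\sup_\Omega|\phi|^2$. So $\mu_\infty$ is carried by $\Omega$.

Theorem~\ref{thm:rigid} now gives $u_\infty=gz_\infty$. The quantity $\min_g\|u-gz\|^2$, over the cube of side $2L+1$ around the random site, is continuous and uniformly integrable. Its expectation therefore tends to zero. This cube contains the block of the site, and we have a contradiction.
\end{proof}

\subsection{Second step of the algorithm: synchronization}

It remains to find one element of $\mathrm O(2)$ per block. Let $\mathcal O\subset\Omega_N$ be the set of opaque pixels. Call $(c,c')$ \emph{feasible} if $c,c':\ZZ_N^d\to\CC^r$, for some $r$, are constant on blocks and $|c_\mu|^2+|c'_\mu|^2=1$ for all $\mu$. Define
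\[
Q_u(c,c')\equiv\frac1m\big\|\big(F^\dagger(cu+c'\bar u)\big)\big|_{\mathcal O}\big\|^2 .
\]
Minimizing $Q_u$ over feasible pairs is a semidefinite program in the Gram matrix of the block values, of size at most $2m$. The algorithm ends as follows.
\begin{enumerate}
\item Solve this program up to an additive error $\eta$, and form $\mathcal V=cu+c'\bar u\in\CC^{m\times r}$.
\item Let $\hat z$ be the principal eigenvector of $\mathcal V\mathcal V^\dagger$, with squared norm equal to its eigenvalue. Output $\hat X=D^\dagger F^\dagger\hat z$.
\end{enumerate}

The next lemma says that the opaque pixels detect every non-constant choice of phases. We write $c=\sum_l\hat c_le_l$, so that $\hat c_0$ is the mean of $c$.

\begin{lemma}\label{lem:sync}
There is $c_0=c_0(\Omega,\gamma)>0$ with the following property. For every $\rho\in(0,\frac12]$ and $\eta>0$ there is $L$ such that, with probability $1-o(1)$ uniformly in $X$, all feasible pairs satisfy
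\[
Q_z(c,c')\ge c_0\rho\,(1-|\hat c_0|^2)-\eta .
\]
\end{lemma}

\begin{proof}
Set to zero the pixels with $|X_k|>K$. They carry an energy at most $m/K^2$, so $Q_z^{1/2}$ changes by at most $\sqrt2/K$, and $Q_z\le2$. Taking $K$ large, it suffices to treat the truncated image, which we still denote by $X$. Extending $x$ by zero, we have
\[
\big(F^\dagger(cz+c'\bar z)\big)_k=\sum_l\hat c_l\,x_{k-l}+\sum_l\hat c'_l\,\bar x_{l-k}.
\]
Averaging over the phases of the mask, with $\mathcal O$ fixed, gives
\[
\bar Q(c,c')=\sum_l|\hat c_l|^2\omega_l+|\hat c'_l|^2\omega'_l,\qquad \omega_l=\frac1m\sum_{k\in\mathcal O}|x_{k-l}|^2,\quad\omega'_l=\frac1m\sum_{k\in\mathcal O}|x_{l-k}|^2 .
\]

\emph{The mean.} Choose $l_0$ such that $\Omega$ contains the ball of radius $2l_0$ around the origin. For $|l|\le l_0$, both $\Omega-l$ and $l-\Omega$ contain the ball of radius $l_0$. By Hypothesis~\ref{hyp:image}, for large $K$ and $N$, the truncated image has energy at least $5c_0m$ in that ball, for some $c_0(\Omega,\gamma)>0$. Of two distinct pixels, the first is opaque and the second is open with probability $\rho(1-\rho)$. Hence $\EE\omega_l\ge2c_0\rho$ for $0<|l|\le l_0$, and $\EE\omega'_l\ge2c_0\rho$ for $|l|\le l_0$.

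Changing one entry of the mask changes these quantities by at most $2K^2/m$. By McDiarmid's inequality and a union bound, all of them exceed $c_0\rho$ with probability $1-o(1)$.

A feasible pair changes only across the boundaries of blocks. Parseval's identity for its discrete gradient gives $\sum_{|l|>l_0}(|\hat c_l|^2+|\hat c'_l|^2)\le C/L$. Therefore
\[
\bar Q(c,c')\ge c_0\rho\,(1-|\hat c_0|^2-C/L).
\]

\emph{The fluctuations.} Let first $c,c'$ be scalar, constant on blocks, and bounded by one in modulus. Then $Q_z^{1/2}$ is a convex and $CK/\sqrt m$-Lipschitz function of the independent phase factors of the mask. By Talagrand's concentration inequality for convex functions \cite{Talagrand}, for any $\eta'>0$ and large $N$,
\[
\mathbb P\big(|Q_z-\bar Q|>\eta'\ \big|\ \mathcal O\big)\le Ce^{-c_1m},\qquad c_1=c_1(K,\eta')>0 .
\]
These pairs have an $\eta'$-net, in supremum norm, of size $(C/\eta')^{4(N/L+1)^d}$. Both $Q_z$ and $\bar Q$ are $C$-Lipschitz in this norm. For $L$ large, a union bound thus gives $|Q_z-\bar Q|\le C\eta'$ for all of them, with probability $1-o(1)$.

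Finally, $Q_z-\bar Q$ is a Hermitian form in the block values. By polarization and Grothendieck's inequality, the same bound holds for all vector-valued feasible pairs, with a larger constant. Choosing $\eta'$ small and then $L$ large concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Fix $\rho\le\min(\frac12,\frac\eps2)$ and a small $\eta$. Take $L$ from Lemma~\ref{lem:sync}, and then $\ell$ and $\sigma$ from Proposition~\ref{prop:local}.

Applying an element of $\mathrm O(2)$ to $u$ on a block permutes the feasible pairs, and leaves unchanged the set of matrices $cu+c'\bar u$. For the analysis we may therefore assume that $u=z+e$ with $\EE\|e\|^2\le\eta m$. For every feasible pair,
\[
\big|Q_u^{1/2}-Q_z^{1/2}\big|\le\sqrt{2/m}\,\|e\| .
\]
Moreover $Q_z(1,0)=0$, because $x$ vanishes on $\mathcal O$. So the pair found by the algorithm satisfies $\EE Q_z(c,c')\le C\eta$. Set
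\[
t\equiv1-|\hat c_0|^2=\frac1m\sum_\mu\big(|c_\mu-\hat c_0|^2+|c'_\mu|^2\big)\in[0,1].
\]
Lemma~\ref{lem:sync} gives $\EE t\le C\eta/\rho$ for large $N$. By the Cauchy--Schwarz inequality and the bound $\EE|z_\mu|^4\le C$,
\[
\EE\|\mathcal V-z\hat c_0^\top\|_F^2\le C\,\EE\|e\|^2+C\,\EE\sum_\mu|z_\mu|^2\big(|c_\mu-\hat c_0|^2+|c'_\mu|^2\big)\le Cm\sqrt{\eta/\rho}.
\]

The best rank-one approximation of $\mathcal V$ is $\hat zy^\top$ for a unit vector $y$. It lies within $2\|\mathcal V-z\hat c_0^\top\|_F$ of $z\hat c_0^\top$. For unit vectors $y,y'$ one has $\min_\theta\|a-e^{i\theta}b\|\le\|ay^\top-by'^\top\|_F$. Since $\|z\|^2\le m$, it follows that
\[
\EE\min_\theta\|\hat z-e^{i\theta}z\|^2\le Cm\sqrt{\eta/\rho}.
\]
The map $D^\dagger F^\dagger$ is a contraction, and it sends $z$ to the restriction of $X$ to the open pixels. The opaque pixels add $\rho\|X\|^2\le\rho m$ to the mean squared error. The total is at most $(\rho+C\sqrt{\eta/\rho})m$, which is below $\eps m$ for $\eta$ small.

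The local search is linear in $m$, and the other steps are polynomial with an absolute exponent.
\end{proof}

\subsection{Perspectives}

\begin{itemize}
\item Our bounds on $\ell$ and $\sigma$ are ineffective. A quantitative form of Theorem~\ref{thm:rigid} would give the photon dose needed as $\alpha\downarrow2$, and would be a first step towards replacing the exhaustive search by a practical local solver.
\item Convexity enters the rank estimate only through Lemma~\ref{lem:profile}. It would be interesting to treat general connected supports, such as molecular envelopes, and real-valued images.
\item We have not determined the \emph{weak}-recovery threshold of the Fourier matrix. For $\alpha<2$, Theorem~\ref{thm:unique} excludes exact recovery but not a positive overlap. Whether the value $2$ given by \cite{MKLZ} for column-unitary matrices is also the weak-recovery threshold here remains open.
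\end{itemize}

\appendix
\section{Some technicalities}

\subsection{The properties of the dimension}\label{app:dim}

\emph{Proof of (D3).} Clip the fields continuously at modulus $T$. This changes $A$ and $A_j$ by operators whose mean rank per site is at most a constant times the probability that a field exceeds $T$. That probability is small for large $T$, uniformly in large $j$. We may thus assume that the fields are bounded, and compare moments.

Replace each $1_S$ by a trigonometric polynomial that is bounded by one and close to it in $L^2(\TT^d)$. By Jordan measurability, it is also close in mean square on the frequencies of large tori. Each moment then changes by an arbitrarily small amount. The modified moments are expectations of bounded continuous functions of the fields near one site, so they converge. The statement on ranks is the portmanteau theorem for the open set $(0,\infty)$.

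\medskip\noindent
\emph{Proof of (D4).} Affiliated operators form an algebra. By the polar decomposition of $A_0$, there are affiliated $B,B'$ and a projection $\pi$ of trace $\rank A_0$ such that $BA_0B'=\pi$, $B=\pi B$ and $B'=B'\pi$. Then
\[
B(A_0+sA_1+s^2A_2)B'=\pi+sM_1+s^2M_2
\]
acts on the range of $\pi$. For $s\ne0$, its kernel there is isomorphic to the eigenspace, for the eigenvalue $1/s$, of the companion operator
\[
\begin{pmatrix}-M_1&-M_2\\ \pi&0\end{pmatrix}.
\]
Eigenspaces for distinct eigenvalues are independent, so their dimensions sum to at most $2\rank A_0$. Only countably many of them can have positive dimension.

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

\emph{Boxes.} Let the sides be $a_1,\dots,a_d\in(0,1)$. One of the numbers $a_2$ and $1-a_2$ is at distance less than $\frac12$ from $a_1$. There are arbitrarily large integers $q'$ with $q'a_2$ arbitrarily close to an integer. Taking $q=q'\pm1$, we find arbitrarily large integers $q$ for which the fractional part $\theta=\{qa_2\}$ satisfies
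\[
\theta\in(0,1),\qquad|\theta-a_1|<\tfrac12 .
\]
Let $H=\{k:k_1+qk_2=0\}$. Then $\nu_0$ is a function of $t=k_1+qk_2\in\TT$, namely the density of the image of the Lebesgue measure on $\Omega$. The image of an interval of length $a_2$ under multiplication by $q$ has density $(\lfloor qa_2\rfloor+1_{I_2})/q$, where $I_2$ is an arc of length $\theta$. With $I_1$ an arc of length $a_1$, we get
\[
\nu_0(t)=\frac{a_3\cdots a_d}{q}\Big(a_1\lfloor qa_2\rfloor+|I_1\cap(t-I_2)|\Big).
\]
Thus $\max\nu_0\le|\Omega|+1/q$, which is less than $\frac12$ for large $q$.

The maximum is attained exactly when one of the arcs $I_1$, $t-I_2$ contains the other. This happens on a closed arc of values of $t$, of length $|\theta-a_1|<\frac12$. Let $k_0$ correspond to an endpoint $t_0$ of this arc. Then $t_0+t$ and $t_0-t$ both belong to it only for $t=0$. This proves (a) and (b). The formula for $\nu_0$ is Lipschitz in the side lengths, which gives (c). Finally, (d) holds because $H$ is not parallel to a face.

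\medskip\noindent
\emph{Strictly convex bodies.} Let $H$ be the closed geodesic of direction $(1,b,\dots,b^{d-1})$, with $b$ an integer. These geodesics equidistribute as $b\to\infty$, so $\nu^H_\Omega\to|\Omega|$ uniformly. Fix $b$ such that $\sup\nu_0<\frac12$. A line meets $\partial\Omega_\eps$ in at most two points, which gives (d).

For $y$ in the hyperplane orthogonal to $H$, let $\lambda(y)$ be the length of the chord of $\Omega$ above $y$. Up to a constant factor, $\nu_0$ is a locally finite sum of translates of $\lambda$. By strict convexity, $\lambda$ is continuous, vanishes on the boundary of the projection of $\Omega$, and is strictly concave inside it. So $\nu_0$ is continuous. Outside a closed null set, it is locally either zero or strictly concave in the directions transverse to $H$. Its positive maximum is therefore attained on a null set, and any maximizer $k_0$ satisfies (a) and (b).

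Along every line, $\lambda$ is absolutely continuous with variation at most $2\max\lambda$. Hence $\lambda\in W^{1,1}(\RR^{d-1})$. The chord length of $\Omega_\eps$ is $\lambda_\eps(y)=(1+\eps)\lambda(y/(1+\eps))$, so $(\lambda_\eps-\lambda)/\eps$ converges in $L^1$ to $\lambda-y\cdot\nabla\lambda$. This gives (c).\qed

\end{document}
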